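# Streaming Algorithms for *k*-Center Clustering with Few Merge Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming clustering algorithm can list the members of its clusters without a second pass if it only ever merges groups of points and logs the merges as a forest. The $(2+\epsilon)$-approximation of McCutchen and Khuller for $k$-center runs many clusterings in parallel and would need a forest for each. We ask what can be achieved with $m$ forests. Let $\lambda_m>1$ satisfy $\lambda^m=\lambda^{m-1}+1$. We give a deterministic $(2\lambda_m+\epsilon)$-approximation using $m$ forests with $O(k\ln(\epsilon^{-1}))$ roots each; the first values of $2\lambda_m$ are $4$, $1+\sqrt5$ and $2.93\ldots$. For deterministic algorithms that use input points as centers, measured against an optimum with unrestricted centers, no factor below $2\lambda_m$ is possible with $k^{1+o(1)}$ roots per forest, even with unlimited memory. We also consider deterministic algorithms that see the metric only through distances between a bounded number of stored points. For these, even if the optimum must also use input points as centers, the number of roots that a single forest needs for factor $2+\epsilon<3$ is between $\Omega(k^{\tau-1})$ and $O(k^{\tau+1})$, for an explicit $\tau\sim 2\epsilon^{-1}\ln(\epsilon^{-1})$.

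**Keywords:** clustering, $k$-center, streaming, merge forests, lower bounds.

## 1 Introduction

In the $k$-center problem we are given $n$ points of a metric space, and we must divide them into at most $k$ clusters, each with a center, so that the largest distance from a point to its center is small. Gonzalez [6] and Hochbaum and Shmoys [8] gave 2-approximations. Their algorithms take input points as centers, yet the factor holds against the *unrestricted* optimum $r^*$, whose centers may lie anywhere in the space. We follow this convention unless we say otherwise. The optimum with input points as centers, which is at least $r^*$, is called the *discrete* optimum.

A *streaming* algorithm reads the points once, without knowing $n$, and remembers few of them. It can measure distances only between points that it currently holds, and its centers must be points that it holds at the end. Often, however, the user wants the clusters themselves and not just their centers. The incremental model of Charikar, Chekuri, Feder and Motwani [4] provides them. There, clusters change only by merging, so the history is a forest that can be written out as it grows and traversed later. Charikar et al. obtain factor 8 with their Doubling Algorithm and prove a lower bound of $1+\sqrt2$ in their model.

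McCutchen and Khuller [10] and Guha [7] reach factor $2+\epsilon$ by running $O(\epsilon^{-1}\ln(\epsilon^{-1}))$ clusterings side by side and selecting one at the end. McCutchen and Khuller point out the price [10, Section 2.1]: recovering the clusters now takes one forest per instance, which may be too much to write. This raises the question that we study. How many forests does a given approximation factor require?

An *$(m,K)$-algorithm* maintains $m$ partitions of the points read so far into *groups*. A new point enters each partition as a singleton, and the only other operation is to merge groups of the same partition. After each point has been processed, each partition must have at most $K$ groups. When the input ends, the algorithm picks one partition and at most $k$ centers, and it assigns every group of that partition, undivided, to a center. Its radius is the largest distance from a point to the center assigned to its group. We call the partitions *forests*, with the groups as roots, and we call $K$ the *width*. The width may exceed $k$, but the output always has at most $k$ clusters. All algorithms in this paper are deterministic.

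Let $\lambda_m\in(1,2]$ be the solution of
$$\lambda^{m-1}(\lambda-1)=1, \tag{1}$$
and put $\rho_m=2\lambda_m$. In Section 2 we obtain factor $\rho_m+\epsilon$ with $m$ forests of width $O(k\ln(\epsilon^{-1}))$. By comparison, the construction of [10] has width $k$ and, with its best parameter, factor $2(1+1/m)\sqrt[m]{m+1}$.

| Forests $m$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Factor from [4,10] | 8 | 5.196 | 4.233 | 3.738 | 3.434 | 2.796 |
| $\rho_m$ | 4 | 3.236 | 2.931 | 2.761 | 2.649 | 2.395 |

In Section 3 we show that $\rho_m$ is exactly the right factor against the unrestricted optimum. Any smaller factor needs width $\Omega(k^{1+\gamma})$ for some $\gamma>0$, however much memory is available.

In Section 4 we ask whether wider forests can substitute for more forests. If the number of stored points is bounded independently of $n$, then a factor below $\rho_t$ requires $K^m=\Omega(k^t)$. For factors below 3 this holds even against the discrete optimum. It follows that, among such algorithms, the construction of [10] uses the least possible number of forests of width $O(k)$, up to a factor $1+o(1)$ as $\epsilon\to0$.

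Extra groups have been useful before. Ackerman and Dasgupta [1] use them to detect well-separated clusterings incrementally. Ceccarello, Pietracaprina and Pucci [3] run the Doubling Algorithm with many more than $k$ centers to get factor $2+\epsilon$ in spaces of bounded doubling dimension; our lower bounds show what that approach must cost in general metrics. In hierarchical clustering [5,9], one tree must serve every $k$ on a known point set. Arutyunova and Röglin [2] determined the best factors for that problem, and the instance in Section 3 is, like theirs, a product of rapidly growing sets. We know of no earlier lower bound on the number of forests.

## 2 Improving Parallelization by Lazy Merging

Write $D^*=2r^*$. The only fact about the optimum that we use in this section is that among any $k+1$ input points, two are within distance $D^*$.

The Scaling Algorithm of [10], which generalizes the Doubling Algorithm [4], keeps its centers more than a threshold $T$ apart. When it would need $k+1$ of them, it multiplies $T$ by $\alpha$ and at once reclusters its groups, so the radii of the old groups are added to those of the new ones. We instead set the old groups aside and start afresh. An old group is reclustered only after $h$ increases of $T$, when its radius has become negligible. Groups that are still waiting when the input ends are attached to centers in a final step, where it turns out that they need to move only a distance $D^*$, rather than $T$.

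Each group $G$ has an *anchor* $a_G\in G$, which is its only stored point, and a *reach* $w_G$, which bounds the distance from $a_G$ to every point of $G$. A group either is *pending* or has a *level*, which is a present or past value of $T$. Groups of level $T$ are *active*.

**Algorithm 2.1 (Lazy scaling).** The parameters are integers $m,h\ge1$. Let $\lambda=\lambda_m$ and $\alpha=\lambda^m$. Group equal points together until $k+1$ distinct points have appeared. (If the input ends first, return these groups, with radius 0.) Let $T_0$ be the least distance between two of these $k+1$ points. Start $m$ instances, with thresholds $T_0,\lambda T_0,\ldots,\lambda^{m-1}T_0$, each with the $k+1$ groups pending and of reach 0. Every later point is given to each instance as a pending singleton of reach 0. As long as an instance has a pending group $G$, it performs the first of the following steps that applies:

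1. If an active group $H$ has $d(a_G,a_H)\le T$, merge $G$ into $H$. Keep the anchor $a_H$ and set $w_H\leftarrow\max\{w_H,\ d(a_G,a_H)+w_G\}$.
2. If there are fewer than $k$ active groups, give $G$ level $T$.
3. Set $T\leftarrow\alpha T$, and then make every group of level $T/\alpha^h$ pending. The group $G$ remains pending.

When the input ends, each instance builds two solutions. One starts with the active anchors as centers, and the other starts with no centers. In both, repeatedly add the anchor farthest from the current centers (any anchor, if there are no centers yet) until there are $k$ centers or no anchors remain. Assign each group $G$ to a center $z_G$ nearest to $a_G$. Of the $2m$ solutions, return one with the least *value* $\max_G\,(d(a_G,z_G)+w_G)$. □

The final step is Gonzalez's procedure [6] applied to the anchors, and its analysis resembles the nesting arguments of [9]. By the triangle inequality, the value of a solution bounds its radius.

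For example, let $m=2$, so that $\lambda$ is the golden ratio $\varphi$, and let $T_0=1$ and $h$ be large. The second instance has thresholds $\varphi,\varphi^3,\varphi^5,\ldots$. Suppose it stops at $\varphi^3$ and $D^*$ is just above $\varphi^2$. Its active groups have reach at most about $\varphi^3$. Its older groups have reach at most about $\varphi$ and move at most about $\varphi^2$. Since $\varphi+\varphi^2=\varphi^3$, the two costs agree. Equation (1) expresses this balance for general $m$.

**Lemma 2.2.** *Let $c=1/(1-\alpha^{-h})$. Each instance maintains the following invariants:*

*(a) Active anchors are more than $T$ apart.*

*(b) The only levels in use are $T,T/\alpha,\ldots,T/\alpha^{h-1}$, and each has at most $k$ groups.*

*(c) A group of level $T'$ has reach at most $cT'$, and a pending group has reach at most $cT/\alpha^h$.*

*(d) Step 3 is performed only when $T<D^*$.*

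*Proof.* A group receives a level only in step 2, and no group is active just after step 3. This gives (a) and (b).

For (c), step 1 produces a reach of at most $T+cT/\alpha^h=cT$. Step 2 only relaxes the bound on $G$. In step 3 the bound for pending groups increases, and the newly pending groups satisfy it because their level was $T/\alpha^h$.

For (d), step 3 is reached only if $a_G$ and the $k$ active anchors are pairwise more than $T$ apart. Two of them are within $D^*$ of each other. □

**Theorem 2.3.** *Algorithm 2.1 is an $(m,hk)$-algorithm with approximation factor at most $\rho_m+2^{3-h}$. It uses $O(mhk)$ memory and $O\big(m(kn+k^2h+k^2\log(D^*/T_0))\big)$ time.*

*Proof.* Resources: By (1), $\alpha=\lambda/(\lambda-1)\ge2$. Also $T_0\le D^*$, so by invariant (d) each instance performs step 3 at most $1+\log_2(D^*/T_0)$ times. Each such step makes at most $k$ groups pending, and every other step removes a pending group. A step takes $O(k)$ time, and the two final solutions take $O(hk^2)$ time. When no group is pending, (b) bounds the number of groups by $hk$, and no step creates a group.

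Approximation factor: We first claim that if the starting centers of a solution are pairwise more than $D^*$ apart, then every anchor ends within $D^*$ of a center. Otherwise there are $k$ centers and an anchor more than $D^*$ from all of them. Each added center was the farthest anchor when it was chosen, so it too was more than $D^*$ from the centers before it. This gives $k+1$ input points pairwise more than $D^*$ apart, which is impossible.

Let $S$ be the least number of the form $\lambda^jT_0$, with $j\ge0$ an integer, that is at least $D^*$. Then $S<\lambda D^*$, and by (1),
$$S/\alpha<\lambda^{1-m}D^*=(\lambda-1)D^*.$$
Consider the instance whose sequence of thresholds contains $S$. By (d), its final threshold $T$ is at most $S$.

If $T=S$, take the solution that starts with the active anchors; the claim applies by (a). If $T<S$, take the solution that starts with no centers; the claim applies trivially. In either case a group of level $S$ has its anchor as a center, so it contributes at most $cS\le c\lambda D^*$ to the value. Every other group has level at most $S/\alpha$ and contributes at most
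$$D^*+c(\lambda-1)D^*\le c\lambda D^*.$$
The factor is therefore at most $c\rho_m$. Finally, $c\le1+2^{1-h}$ and $\rho_m\le4$. □

Taking $h=\lceil\log_2(8/\epsilon)\rceil$ gives factor $\rho_m+\epsilon$.

### 2.1 Combining the Forests

The common refinement of $m$ partitions of width $K$ has at most $K^m$ groups. A new point is a singleton in it, and a merge in one of the partitions can only coarsen it. Hence every $(m,K)$-algorithm yields a $(1,K^m)$-algorithm with the same output and the same stored points. The quantity $K^m$ also has a direct meaning: if the roots of each forest occupy numbered slots, then naming the slots of one point takes about $\log_2(K^m)$ bits.

## 3 Clustering with Narrow Forests

In this section we show that the factor $\rho_m$ cannot be improved with forests of nearly linear width. The adversary presents a fixed point set that has good clusterings at many scales. It then selects a scale by adding remote points, each of which uses up a center. Near a typical point, each forest turns out to be useful only for a limited set of scales, and $m$ such sets cannot include them all.

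Fix $m$ and a factor $\rho=2\sigma$ with $1<\sigma<\lambda_m$. Choose an integer $u\ge1$ so large that $\mu=\lambda_m^{1/u}$ satisfies
$$\mu(\sigma-1)<\lambda_m-1. \tag{2}$$
Let $s=um$, and let $D_i=\mu^i$ for $0\le i\le s$. We say that index $j$ *serves* index $i$ if either

- $j\ge i$ and $D_j\le\sigma D_i$, or
- $j<i$ and $D_j+D_i\le\sigma D_i$.

The two cases correspond to the active and the older groups of Algorithm 2.1.

**Lemma 3.1.** *If $J\subseteq\{0,\ldots,s\}$ and every index in $\{0,\ldots,s\}$ is served by a member of $J$, then $|J|\ge m+1$.*

*Proof.* Since $\sigma<\mu^u$, the first case of the definition implies $i\le j<i+u$. Index 0 can be served only in that way, so $j_0=\min J$ is at most $u-1$.

Consider the $m$ indices $i=j_0+1+\ell u$ for $\ell=0,\ldots,m-1$. All are at most $s$. By (2) and (1), each satisfies
$$(\sigma-1)D_i\le(\sigma-1)\,\mu\,\lambda_m^{m-1}D_{j_0}<D_{j_0},$$
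so no member of $J$ serves it by the second case. Thus $J$ meets each of the $m$ intervals $[i,i+u)$. These intervals are disjoint and do not contain $j_0$. □

**Theorem 3.2.** *For every $m\ge1$ and $\rho<\rho_m$ there is a $\gamma>0$ such that every deterministic $(m,K)$-algorithm that uses input points as centers and has factor $\rho$ against the unrestricted optimum has $K=\Omega(k^{1+\gamma})$. The implied constant depends only on $m$ and $\rho$. This holds in $\ell_1$, and even if the algorithm stores the whole input.*

*Proof.* We may assume $\rho>2$ and use the notation above.

The instance: Let $\gamma=1/(2^{s+1}-2)$ and $\Delta=\lfloor k^\gamma\rfloor$, and assume $k$ is large enough that $\Delta\ge2(s+1)$. Let
$$P=\prod_{i=0}^{s}\{1,\ldots,\Delta^{2^i}\},\qquad d(x,y)=\sum_{i:\,x_i\ne y_i}D_i .$$
Then $|P|=\Delta^{2^{s+1}-1}=\Omega(k^{1+\gamma})$ and $|P|/\Delta\le k$. We place $P$ in $\ell_1$ by representing coordinate $i$ as a block containing $D_i/2$ times the $x_i$th unit vector.

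An *$i$-line* is a maximal subset of $P$ whose points agree outside coordinate $i$. There are $k_i=|P|/\Delta^{2^i}\le k$ such lines. Each lies within distance $D_i/2$ of the point obtained by setting block $i$ to zero.

For $0\le i\le s$, stream $i$ consists of $P$, in a fixed order, followed by $k-k_i$ points very far from $P$ and from one another. Its optimal radius is at most $D_i/2$, so the algorithm returns radius at most $\sigma D_i$. Every remote point must be a center. Hence the points of $P$ are assigned to a set $Z_i\subseteq P$ of at most $k_i$ centers.

Finding a typical point: Call $x\in P$ *exceptional* if, for some $i$, it agrees with a member of $Z_i$ in all of the coordinates $i,\ldots,s$. Each $i$ accounts for at most
$$k_i\prod_{j<i}\Delta^{2^j}=k_i\,\Delta^{2^i-1}=|P|/\Delta$$
exceptional points. So at least half of the points are not exceptional; call these *typical*.

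The $m$ partitions held just after reading $P$ are the same for all the streams. Suppose $mK<|P|/2$. At most $mK$ points are the only typical member of their group in some partition. We can therefore fix a typical point $x$ that, in each partition $f$, shares its group with a typical point $y_f\ne x$. Let $j_f$ be any coordinate in which $x$ and $y_f$ differ.

The contradiction: Consider stream $i$, and let $f$ be the forest that the algorithm picks. Groups are never divided, so $x$ and $y_f$ are assigned to the same center $z\in Z_i$. One of the two, say $v$, differs from $z$ in coordinate $j_f$.

If $j_f\ge i$, then $D_{j_f}\le d(v,z)\le\sigma D_i$. If $j_f<i$, we use the fact that $v$, being typical, also differs from $z$ in one of the coordinates $i,\ldots,s$. This gives $D_{j_f}+D_i\le d(v,z)\le\sigma D_i$. In both cases $j_f$ serves $i$.

Thus $j_1,\ldots,j_m$ serve every index, contrary to Lemma 3.1. We conclude that $K\ge|P|/(2m)$. □

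## 4 Clustering with Wide Forests

Theorem 3.2 leaves open whether a single forest of width $k^2$, say, could approach factor 2. It also depends on optimal centers that never appear in the input. In this section we address both points for algorithms with *bounded memory*. By this we mean that between arrivals the algorithm stores at most $M$ points, where $M$ may depend arbitrarily on $k$ and the other parameters but not on $n$. Its other storage is unlimited.

Our basic tool is a *cloud*, a run of $N=M+K+1$ consecutive input points that look alike. Once a $(1,K)$-algorithm has read a cloud, at most $M$ of its points are stored, and at most $K$ are the only point of the cloud in their group. So some point of the cloud has been forgotten and shares a group with another point of the cloud. We designate one such point as the *secret* of the cloud. A secret cannot become a center, and its distances to points that arrive after the cloud are never measured. Hiding a special point among look-alikes is a familiar device in streaming lower bounds for $k$-center; see Guha [7]. We also use it to dictate which centers the algorithm must choose.

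We begin with a way of ending a stream that prevents the algorithm from spending two centers on one optimal cluster.

**Lemma 4.1.** *Suppose a bounded-memory $(1,K)$-algorithm has read a set $Y$ that is partitioned into $\kappa\le k/3$ cells of diameter at most $2R$, and that points in different cells are at distance at least 1. Let $\rho R<2R+1$. Then the stream can be completed so that $r^*\le R$ and, if the algorithm returns radius at most $\rho R$,*

*(a) each cell contains at most one center, and*

*(b) every group that meets two cells is assigned to a center in $Y$.*

*If $\rho<3$, the completion can be chosen so that the discrete optimum is also at most $R$.*

*Proof.* We attach a gadget to each cell $C$ in turn. A gadget is a set $\Gamma$ with a metric $\delta$ on $\Gamma\cup\{o\}$ such that $\delta(o,p)\ge1$ for all $p\in\Gamma$. The symbol $o$ stands for the cell. For $p,p'\in\Gamma$ and each point $x$ already in the space, set
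$$d(p,p')=R\,\delta(p,p'),\qquad d(x,p)=d(x,C)+R\,\delta(o,p). \tag{3}$$
The result is a metric. Indeed, $d(x,x')\le d(x,C)+2R+d(x',C)\le d(x,p)+d(p,x')$, and the other triangle inequalities follow from those for $\delta$ and from $|d(x,C)-d(x',C)|\le d(x,x')$. Once all gadgets are attached, (3) holds for every $x$ outside the gadget of $C$. Moreover, $d(x,C)\ge1$ for every such $x$ that is not in $C$. Consequently:

$(\ast)$ If $\delta(o,p)\ge2$, every point within $\rho R$ of $p$ lies in $C$ or in its gadget.

Unrestricted optimum: Let $\Gamma=\{e,w\}$, with $\delta(o,e)=\delta(e,w)=1$ and $\delta(o,w)=2$. Present each point $w$ but not $e$, and finish with $k-\kappa$ remote points. Since $e$ is within $R$ of all of $C\cup\{w\}$, we have $r^*\le R$.

By $(\ast)$, the algorithm needs a center in each set $C\cup\{w\}$. It also needs one at each remote point, so each set has exactly one. This proves (a), and (b) follows from $(\ast)$.

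Discrete optimum: Now let $\rho<3$. The point $e$ must appear in the input, so we hide it in a cloud. The rest of the gadget covers the look-alikes of $e$ while preventing the algorithm from using them. The gadget consists of three clouds $A,B,E$, followed by two points $v,w$. Let $a,b,e$ be the secrets of the clouds, and let $A',B',E'$ be the clouds without their secrets. For distinct points, $\delta$ is as follows.

| | $o$ | $A'$ | $a$ | $B'$ | $b$ | $E'$ | $e$ | $v$ |
|---|---|---|---|---|---|---|---|---|
| $A'$ | 2 | 1 | | | | | | |
| $a$ | 2 | 1 | | | | | | |
| $B'$ | 3 | 2 | 1 | 2 | | | | |
| $b$ | 3 | 2 | 2 | 2 | | | | |
| $E'$ | 1 | 2 | 1 | 2 | 3 | 2 | | |
| $e$ | 1 | 2 | 2 | 2 | 3 | 2 | | |
| $v$ | 3 | 3 | 3 | 3 | 1 | 3 | 3 | |
| $w$ | 2 | 3 | 3 | 3 | 3 | 3 | 1 | 3 |

All values lie in $\{1,2,3\}$. So $\delta$ is a metric provided that the points at distance 1 from any given point are pairwise within distance 2. The only such sets that can have more than one member are subsets of $A$ and the sets $A'\cup B'\cup E'$, $E$, $\{o,a\}$ and $\{o,w\}$. Each has diameter at most 2.

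The row of each secret agrees with the row of the rest of its cloud, except that the rows of $b$ and $e$ differ in column $a$. The point $a$ is forgotten before $B$ arrives. Hence nothing that the algorithm measures while reading a cloud depends on which point is its secret, and the adversary can choose each secret after its cloud has been read.

Finish the stream with $k-3\kappa$ remote points. Within radius $R$, the input point $e$ covers $C\cup\{e,w\}$, the point $a$ covers $A\cup B'\cup E'$, and the point $b$ covers $\{b,v\}$. So the discrete optimum is at most $R$.

Now suppose the algorithm returns radius at most $\rho R<3R$. It cannot use secrets as centers, so for each cell:

- the center for $w$ lies in $C\cup\{w\}$, by $(\ast)$ and the table;
- the center for $v$ is $v$ itself; and
- the group of $b$ contains a point of $B'$, so its center is at distance less than $3R$ from both and must lie in $A\cup B$.

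Together with the remote points, these are $k$ disjoint sets that each contain a center. Hence each contains exactly one, which proves (a), and no center lies in a cloud $E$. Every center $p$ in a gadget therefore has $\delta(o,p)\ge2$, and (b) follows from $(\ast)$. □

We now build an input with $t$ scales. At any one of them, the adversary can force the algorithm to use a prescribed family of centers. Each family divides a set of *probe* points in a different way, and the forest has to respect all $t$ divisions at once.

**Theorem 4.2.** *Let $t\ge1$, $\rho<\rho_t$ and $k\ge6(t+1)$. Every deterministic bounded-memory $(m,K)$-algorithm with factor $\rho$ against the unrestricted optimum satisfies*
$$K^m\ \ge\ \left(\left\lfloor\frac{k}{3(t+1)}\right\rfloor-1\right)^{t}.$$
*If also $\rho<3$, the same holds for factor $\rho$ against the discrete optimum.*

*Proof.* By Section 2.1 we may assume $m=1$. Let $q=\lfloor k/(3t+3)\rfloor-1$, and in this proof let $D_i=\lambda_t^{i-1}$ for $1\le i\le t+1$. By (1), for $i\le t$ we have
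$$D_{i+1}-D_i\le1\le D_i. \tag{4}$$

The instance: The set $Y$ begins with clouds $L_{i,j}$ for $1\le i\le t$ and $0\le j\le q$, presented in order of decreasing *rank* $i$. They are followed by $q^t$ probes, one for each vector $x\in\{1,\ldots,q\}^t$. Two points of the same cloud, or two probes, are at distance 1. The distance from a point of $L_{i,j}$ to a later point $y$ outside that cloud is $D_i$ if

- $j\ge1$ and $y$ is a probe with $y_i=j$, or
- $j=0$ and $y$ belongs to a cloud of rank less than $i$,

and it is $D_{i+1}$ otherwise.

Any choice between $D_i$ and $D_{i+1}$ for these pairs gives a metric. To see this, take three points that are neither all probes nor all in one cloud, and let the earliest have rank $i$. Two sides of the triangle lie in $\{D_i,D_{i+1}\}$, and the third lies in $[1,D_{i+1}]$. The triangle inequalities then follow from (4).

Run the algorithm on $Y$, and let $z_{i,j}$ be the secret of $L_{i,j}$. We claim that no two probes share a group at this time, so that $K\ge q^t$. Suppose instead that distinct probes $x$ and $x'$ share a group, and fix $i$ with $x_i\ne x'_i$.

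Selecting scale $i$: For every $j$, change the distance from $z_{i,j}$ to every point after its cloud to $D_{i+1}$. We still have a metric, and the run on $Y$ is unchanged because these distances were never measured. Now $z_{i,j}$ is at distance at least $D_{i+1}$ from all of $Y\setminus L_{i,j}$. Partition $Y$ into the following cells:

- the singletons $\{z_{i,j}\}$, for $0\le j\le q$;
- for $1\le j\le q$, the cell $C_j$, consisting of $L_{i,j}\setminus\{z_{i,j}\}$ and the probes $y$ with $y_i=j$;
- the cell $C_0$, consisting of $L_{i,0}\setminus\{z_{i,0}\}$ and all clouds of rank less than $i$; and
- each cloud of rank greater than $i$, by itself.

There are $(t-i+2)(q+1)\le k/3$ cells. Each has diameter at most $D_i$, and all distances between distinct points are at least 1. With $R=D_i/2$ we have $\rho R<D_{i+1}\le2R+1$. Complete the stream as in Lemma 4.1, so that the algorithm must return radius at most $\rho R$.

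The contradiction: The group of $z_{i,j}$ contains another point of $L_{i,j}$, so it meets two cells. By (b), its center lies in $Y$. That center is at distance less than $D_{i+1}$ from $z_{i,j}$ and is not a secret, so it lies in $L_{i,j}\setminus\{z_{i,j}\}$. By (a), it is the only center in $C_j$. As this holds for every $j$, no probe and no point of rank less than $i$ is a center.

The group containing $x$ and $x'$ also meets two cells. Its center therefore lies in $Y$, in a cloud of rank at least $i$. But every point of such a cloud is at distance at least $D_{i+1}>\rho R$ from $x$ or from $x'$. This proves the claim. □

### 4.1 The Cost of Factor $2+\epsilon$

For $0<\epsilon<1$, define
$$\tau=1+\frac{\ln(2/\epsilon)}{\ln(1+\epsilon/2)} ,$$
so that $\tau\sim2\epsilon^{-1}\ln(\epsilon^{-1})$ as $\epsilon\to0$. The left side of (1) increases with $\lambda>1$. Hence $\rho_m>2+\epsilon$ when $m<\tau$, and $\rho_m<2+\epsilon$ when $m>\tau$.

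**Corollary 4.3.** *Fix $0<\epsilon<1$, and consider deterministic bounded-memory algorithms with factor $2+\epsilon$ against either optimum. With implied constants depending on $\epsilon$:*

*(a) The least possible value of $K^m$ is $\Omega(k^{\tau-1})$ and $O(k^{\tau+1})$. The same bounds hold for the least width of a single forest.*

*(b) The least number of forests of width $O(k)$ lies between $\tau-1$ and $\tau+1$.*

*Proof.* For the lower bounds, apply Theorem 4.2 with $t=\lceil\tau\rceil-1$. For the upper bounds, apply Theorem 2.3 with $m=\lfloor\tau\rfloor+1$ and a sufficiently large $h$, and combine the forests as in Section 2.1. □

The construction of [10] has factor $2(1+1/m)\sqrt[m]{m+1}=2+(2+o(1))(\ln m)/m$, so it reaches $2+\epsilon$ with $(1+o(1))\tau$ instances. When the clusters must be recoverable from forests, its overhead of $\epsilon^{-1}\ln(\epsilon^{-1})$ is thus necessary, including the logarithm and the leading constant.

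## 5 Conclusions

Against the unrestricted optimum, the threshold for deterministic algorithms with input centers and $m$ forests of nearly linear width is exactly $2\lambda_m$. Against the discrete optimum we have not determined the exact threshold. For bounded memory, Theorems 2.3 and 4.2 place it between $\min\{3,\rho_{m+1}\}$ and $\rho_m$. Similarly, for a factor strictly between $\rho_{t+1}$ and $\rho_t$ against the unrestricted optimum, the least width of a single bounded-memory forest is between $\Omega(k^t)$ and $O(k^{t+1})$, and we do not know whether the true exponent is an integer.

Random thresholds improve the expected factor of the Doubling Algorithm [4], and it would be interesting to find the best expected factor with $m$ forests. The same questions can be asked for the problems with outliers and with anonymity studied in [10].
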